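# Learning DFAs from Positive Examples Only: Optimal Inapproximability of Word Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DFA learned from positive examples only should accept the examples and little else. Bordais and Neider made this precise by asking for a DFA with at most $n$ states that accepts the examples and as few words of length at most $2n-2$ as possible. They showed that the associated decision problem is NP-complete. This paper determines how well the minimum can be approximated. Over every fixed alphabet of size $\sigma\ge2$, we prove that it is NP-hard to distinguish a minimum of $\sigma^{o(n)}$ from a minimum of at least $\sigma^{(2-\varepsilon)n}$. The one-state DFA that accepts every word achieves ratio $\sigma^{2n}$, so no polynomial-time learner improves on its exponent unless $\mathsf P=\mathsf{NP}$. When the examples are the prefixes of a single word, we show that the best ratio is $\sigma^n$, again up to a factor $\sigma^{\varepsilon n}$. Finally, an exponential gap remains when the learner may use polynomially more states. All reductions are deterministic.

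## 1 Introduction

Deterministic finite automata (DFAs) are a standard way to describe a system whose internals are unknown. They can be read by a person and checked by a machine. In classical passive learning, one looks for a small DFA that separates positive from negative examples, which is NP-hard [Gol78]. Watching a system run, however, yields positive examples only.

Given a set $\mathcal P$ of positive examples and a bound $n$ on the number of states, one needs a criterion that excludes the DFA accepting everything. Avellaneda and Petrenko [AP18] and Roy et al. [RGB+23] ask for a language that is minimal for inclusion. Bordais and Neider [BN25] introduced a numerical criterion, the number of accepted words of length at most $2n-2$. They showed that minimizing this number also gives an inclusion-minimal language. Their main theorem states that deciding whether the minimum is at most a given threshold is NP-complete.

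A numerical criterion makes it meaningful to ask for nearly optimal solutions, and [BN25] gives a heuristic that searches for DFAs with a low count. The NP-completeness theorem does not limit such algorithms, since its proof separates two counts that may differ by a single word. It leaves every possibility open, from an approximation scheme to the trivial ratio $\sigma^{2n}$, where $\sigma$ is the size of the alphabet.

**Our contributions.** We show that the trivial ratio has the right exponent. For every fixed $\sigma\ge2$ and $\varepsilon>0$, we prove the following.

1. It is NP-hard to distinguish a minimum of at most $\sigma^{n/\log^{1/5}n}$ from a minimum of at least $\sigma^{(2-\varepsilon)n}$ (Theorem 4). On a binary alphabet, ratio $4^n$ is trivial and ratio $(4-\varepsilon)^n$ is NP-hard.
2. If $\mathcal P$ consists of the prefixes of one word, as when a single execution is observed, then ratio $\sigma^n$ is achievable and ratio $\sigma^{(1-\varepsilon)n}$ is NP-hard (Proposition 3 and Theorem 5).
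3. If the learner may use $n^c$ states and is still compared with the best $n$-state DFA, then ratio $\sigma^{(2/c-\varepsilon)n}$ is NP-hard (Theorem 6).

Our reduction is unrelated to that of [BN25]. The examples are built from codewords of a linear code that depends on a short key. A DFA that knows the key can check almost every letter. Without the key, even a slightly larger DFA behaves on the examples as it does on random words. The key is hidden behind an instance of graph coloring. The technical details are in Appendix A.

**Related work.** The closest result is [BN25, Theorem 9], which we strengthen. We know of no earlier inapproximability result for its objective. Our thresholds are written in binary, as in that theorem; the appendix of [BN25] also covers unary thresholds, which we do not.

With both positive and negative examples, the *number of states* is hard to approximate [PW93, CLN14]. Dumitru, Yoshinaka, and Shinohara [DYS26] extend such hardness to prefix-closed binary samples, and prove NP-completeness for the labeled prefixes of a single word. Gawrychowski, Jeż, and Maletti [GJM11] prove that it is NP-complete to shrink a given DFA under bounds on both states and errors.

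Several ideas in our proof come from elsewhere. Encoding a coloring problem by words made of a vertex and an incident edge is standard (see [Zha20]), and amplifying it with tuples of vertices follows [CLN14]. Extracting from the part of a word that a small machine cannot remember is the argument of Nisan and Zuckerman [NZ96]. Reusing the seed of a strong extractor as a secret key comes from bounded-storage cryptography [Lu04, Vad04]. Drawing many times from one output of a sampler follows [Arm98, HZ20].

## 2 Definitions and notations

Logarithms are in base 2, and $\mathbb B:=\{0,1\}$. We fix an alphabet $\Sigma$ of size $\sigma\ge2$.

**Alphabet and automata.** We write $\Sigma^j$ and $\Sigma^{\le j}$ for the sets of words of length exactly $j$ and at most $j$. For a word or a set of words $X$, we write $\mathsf{Pref}(X)$ for its set of prefixes, strict or not.

**Definition 1.** A DFA is a tuple $\mathcal A=(Q,\Sigma,q_{\mathsf{init}},\delta,F)$ with a total transition function $\delta$, whose extension to words is $\delta^*$. A word $w$ is *accepted from* $q$ if $\delta^*(q,w)\in F$. The language $\mathcal L(\mathcal A)$ consists of the words accepted from $q_{\mathsf{init}}$.

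**Word counting.** Let $\mathcal P\subseteq\Sigma^*$ be finite and non-empty. As in [BN25], $\mathsf{Rec}(\mathcal P,n)$ is the set of DFAs with at most $n$ states whose language contains $\mathcal P$. We let
$$\mathsf{cnt}_n(\mathcal A):=|\mathcal L(\mathcal A)\cap\Sigma^{\le 2n-2}|,\qquad \mathsf{opt}(\mathcal P,n):=\min_{\mathcal A\in\mathsf{Rec}(\mathcal P,n)}\mathsf{cnt}_n(\mathcal A).$$
We call $\mathcal P$ a *single trace* if $\mathcal P=\mathsf{Pref}(w)$ for some word $w$.

**Task 2 (approximation with ratio $\rho$).** Given $\mathcal P$ and $n\ge1$, find $\mathcal A\in\mathsf{Rec}(\mathcal P,n)$ with $\mathsf{cnt}_n(\mathcal A)\le\rho(n)\cdot\mathsf{opt}(\mathcal P,n)$. The input size is $n+|\mathsf{Pref}(\mathcal P)|$.

**Gap problems.** We say that it is *NP-hard to distinguish* two kinds of instances if a deterministic polynomial-time reduction maps satisfiable formulas to the first kind and unsatisfiable formulas to the second. In all our reductions, $n$ can be made larger than any given constant.

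## 3 Approximating the minimal number of accepted words

Let us start with the ratios that simple algorithms achieve.

**Proposition 3.** Task 2 can be solved in polynomial time with ratio $\sigma^{2n}$, and with ratio $\sigma^n$ on single traces.

*Proof.* Every DFA in $\mathsf{Rec}(\mathcal P,n)$ accepts some word, and hence one of length at most $n-1$. Thus $\mathsf{opt}(\mathcal P,n)\ge1$. The DFA accepting everything has count $|\Sigma^{\le2n-2}|\le\sigma^{2n}$.

Now let $\mathcal P=\mathsf{Pref}(w)$. The case $n=1$ is trivial. If $|w|\le n-2$, then $n$ states suffice to accept exactly $\mathcal P$. Otherwise $\mathsf{opt}(\mathcal P,n)\ge n$. Let $u$ be the prefix of $w$ of length $n-2$. The language $\mathsf{Pref}(u)\cup u\Sigma^*$ has an $n$-state DFA, whose count is at most $n-2+2\sigma^n\le n\sigma^n$. ∎

Our main result is that the first of these exponents cannot be improved.

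**Theorem 4.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish
$$\mathsf{opt}(\mathcal P,n)\le\sigma^{n/\log^{1/5}n}\qquad\text{from}\qquad \mathsf{opt}(\mathcal P,n)\ge\sigma^{(2-\varepsilon)n}.$$

The second exponent cannot be improved either.

**Theorem 5.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish single traces with $\mathsf{opt}(\mathcal P,n)\le\sigma^{n/\log^{1/5}n}$ from single traces with $\mathsf{opt}(\mathcal P,n)\ge\sigma^{(1-\varepsilon)n}$.

Theorem 4 is the case $c=1$ of the next statement, which gives the learner more states.

**Theorem 6.** For every rational $c\ge1$ and every $\varepsilon\in(0,1/c)$, it is NP-hard to distinguish the following cases:

- $\mathsf{opt}(\mathcal P,n)\le\sigma^{(2-2/c)n+n/\log^{1/5}n}$;
- every $\mathcal A\in\mathsf{Rec}(\mathcal P,n^c)$ satisfies $\mathsf{cnt}_n(\mathcal A)\ge\sigma^{(2-\varepsilon)n}$.

We record what these theorems mean for learning algorithms.

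**Corollary 7.** Assume $\mathsf P\ne\mathsf{NP}$, and fix $\varepsilon,\eta>0$ and $1\le c<1+1/\eta$. No polynomial-time algorithm

- (a) solves Task 2 with ratio $\sigma^{(2-\varepsilon)n}$; or
- (b) solves Task 2 on single traces with ratio $\sigma^{(1-\varepsilon)n}$; or
- (c) always finds $\mathcal A\in\mathsf{Rec}(\mathcal P,n^c)$ with $\mathsf{cnt}_n(\mathcal A)\le\mathsf{opt}(\mathcal P,n)^{1+\eta}$.

*Proof.* The count of a DFA is computable in polynomial time [BN25, Lemma 8]. An algorithm as in (a) or (b) would therefore separate the two cases of Theorem 4 or 5, applied with a smaller $\varepsilon$. For (c), we may increase $c$ slightly to make it rational. Since $(1+\eta)(2-2/c)<2$, Theorem 6 applies in the same way. ∎

In particular, taking $c=1$ in (c), even the logarithm of the count cannot be approximated within a constant factor.

## 4 The NP-hardness proof

The three theorems follow from one statement about binary words, proved in Appendix A.

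**Proposition 8.** Fix rationals $c\ge1$ and $\theta\in(0,1)$, and an integer $\Lambda\ge1$. From a formula, one can compute in polynomial time an integer $n$ in unary, a multiple $m=(\log n)^{O(1)}$ of $\Lambda$, and a non-empty set $Z\subseteq\mathbb B^m$. The integer $n$ can be made larger than any given constant, and the following holds.

1. If the formula is satisfiable, some DFA on $\mathbb B$ with at most $n/\Lambda$ states accepts all of $\mathsf{Pref}(Z^*)$ and, for every $j$, at most $2^{\alpha j+m}$ words of length $j$. Here $0\le\alpha\le1-1/c+O(\log^{-1/4}n)$.
2. If the formula is unsatisfiable, then for every DFA on $\mathbb B$ with at most $\Lambda n^c$ states and every $1\le J\le2n$, there is $z\in Z$ with the following property. If $z^J$ is accepted from a state $q$, then at least $2^{(1-\theta)Jm}$ words of length $Jm$ are accepted from $q$.

*Proof of Theorems 4, 5 and 6.* Choose a rational $0<\theta\le\varepsilon/5$ and positive integers $a,e$ with $\sigma^{(1-\theta)a}\le2^e\le\sigma^a$. Fix an injection $\phi:\mathbb B^e\to\Sigma^a$ and extend it block by block. Apply Proposition 8 with $\Lambda:=e\sigma^a$. The words of $\phi(Z)$ have length $m':=am/e$. We define the examples as follows.

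- For Theorems 4 and 6, let $J:=\lfloor(2n-2)/m'\rfloor$ and $\mathcal P:=\{\phi(z)^J\mid z\in Z\}$.
- For Theorem 5, let $c:=1$, $J:=\lfloor(n-1)/m'\rfloor$ and $\mathcal P:=\mathsf{Pref}(w)$, where $w$ is the concatenation of all words $\phi(z)^J$ for $z\in Z$.

Both sets are computable in polynomial time and are contained in $\mathsf{Pref}(\phi(Z)^*)$.

Assume that the formula is satisfiable. We build a DFA on $\Sigma$ that buffers its input in blocks of $a$ letters. It feeds the preimage of each complete block to the DFA of Item 1, and moves to a rejecting sink if there is no preimage. It accepts when the simulated state is final.

This DFA has at most $\sigma^an/\Lambda\le n$ states and accepts all of $\mathcal P$. For $j\le2n-2$, it accepts at most $\sigma^a2^{\alpha e\lfloor j/a\rfloor+m}\le\sigma^{a+m+2\alpha n}$ words of length $j$. For large $n$, we get
$$\mathsf{opt}(\mathcal P,n)\le2n\,\sigma^{a+m+2\alpha n}\le\sigma^{(2-2/c)n+n/\log^{1/5}n}.$$

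Assume now that the formula is unsatisfiable, and let $\mathcal A\in\mathsf{Rec}(\mathcal P,n^c)$. Buffering $e$ bits at a time and feeding their image to $\mathcal A$ gives a DFA on $\mathbb B$ with at most $2^en^c\le\Lambda n^c$ states. Let $z$ be given by Item 2 for this DFA. Since $\phi$ is injective, whenever $\mathcal A$ accepts $\phi(z)^J$ from a state $q$, it accepts at least
$$2^{(1-\theta)Jm}\ge\sigma^{(1-2\theta)Jm'}$$
words of length $Jm'$ from $q$.

For Theorems 4 and 6, take $q=q_{\mathsf{init}}$. For large $n$, this gives
$$\mathsf{cnt}_n(\mathcal A)\ge\sigma^{(1-2\theta)(2n-2-m')}\ge\sigma^{(2-\varepsilon)n}.$$

For Theorem 5, let $q$ be the state reached just before the factor $\phi(z)^J$ of $w$. This factor is accepted from $q$, because $\mathcal P$ is prefix-closed. As $\mathcal A$ has at most $n$ states, $q$ is also reached by a word of length at most $n-1$. Since $Jm'\le n-1$, for large $n$ we get
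$$\mathsf{cnt}_n(\mathcal A)\ge\sigma^{(1-2\theta)(n-1-m')}\ge\sigma^{(1-\varepsilon)n}.\qquad∎$$

**Outline of the construction.** Let us describe the proof of Proposition 8 for $c=1$. We start from a graph that either is colorable with few colors or has only small independent sets. A DFA with $n$ states has slightly more than $s$ bits of memory, where $s$ is logarithmic in the size of the graph. The words of $Z$ are sequences of *frames*, each made of a short *header* and a long *body*.

1. The header is a sequence of *puzzles*. A puzzle lists some vertices, then names a position in the list and an edge at the vertex in that position. Its hidden bit tells which endpoint was listed. Parities of hidden bits form a *key*.
2. The body is a sequence of codewords $u_0u_1\cdots u_t$, where each $u_i$ has $s+o(s)$ bits. The first $s$ bits of $u_i$ are a linear function of $u_{i-1}$, selected by the key.
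3. If the graph is colorable, a DFA solves the puzzles by storing colors in place of vertices. It then knows each linear function before reading its argument. An $s$-bit register suffices to check the body, so few words are accepted.
4. If all independent sets are small, the state after the header is almost independent of the key. The DFA also has too little memory to store $u_{i-1}$. The linear functions come from an extractor, so the DFA ends in nearly the same distribution of states as on a random body. This forces it to accept many words.

**Example 9.** Color the path $0-1-2$ red, blue, red. Consider the puzzle that lists $(2,1,0)$ and then names position 2 and the edge $\{1,2\}$. A DFA that has stored (red, blue, red) knows that the second listed vertex is blue. That vertex is therefore the smaller endpoint, and the hidden bit is 0.

There are superpolynomially many frames. The last step of the construction selects polynomially many sequences of frames that suffice against all DFAs.

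## 5 Conclusion

We have shown that, unless $\mathsf P=\mathsf{NP}$, the best polynomial-time ratio for word counting is $\sigma^{2n}$ in general and $\sigma^n$ on single traces, up to a factor $\sigma^{\varepsilon n}$. A useful worst-case guarantee for an efficient learner must therefore restrict the samples or relax the state bound. Our results do not determine the lower-order terms in the exponents, and we do not claim that the ratio given by Theorem 6 is tight for $c>1$.

## A The proof of Proposition 8

We write $X\approx_\eta Y$ if the distributions of $X$ and $Y$ are at total variation distance at most $\eta$. This distance satisfies the triangle inequality and does not grow when the same randomized map is applied to both sides. We write $\mathsf U_j$ for a uniform word of $\mathbb B^j$ that is independent of everything else.

We use four published results.

**Theorem 10** ([Kho01]; see [MS11] for the formulation with independent sets). For every constant $C$ and all sufficiently large constants $k$, there is a constant $\Delta$ with the following property. Among graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $k$-colorable graphs from graphs in which every independent set contains at most a fraction $k^{-C}$ of the vertices.

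**Theorem 11** (strong linear extractors [Tre01, RRV02]). For all large $L$ and all $\sqrt L\le b\le L/2$, there is a polynomial-time computable map $\mathsf{Ext}:\mathbb B^L\times\mathbb B^d\to\mathbb B^b$ with $d=O(\log^3L)$ such that:

- $\mathsf{Ext}(\cdot,y)$ is $\mathbb F_2$-linear for every $y$;
- if $U$ takes each value in $\mathbb B^L$ with probability at most $2^{-2b}$, and $Y\in\mathbb B^d$ is uniform and independent of $U$, then $(Y,\mathsf{Ext}(U,Y))\approx_{L^{-8}}(Y,\mathsf U_b)$.

A *read-once branching program* of width $w$ is a $w$-state automaton on inputs of a fixed length, whose transitions may depend on the position.

**Theorem 12** ([NZ96]). For every integer constant $C'$, there is a map $\Gamma:\mathbb B^{r}\to\mathbb B^{s^{C'}}$ with $r=\Theta(s)$, computable in time $s^{O(1)}$, with the following property. For every read-once branching program of width at most $2^{C's}$, the acceptance probabilities on $\Gamma(\mathsf U_r)$ and on a uniform input differ by at most $1/s$.

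**Theorem 13** (samplers [Zuc97]). For every constant $C'$ and $r=\Theta(s)$, there is an $s^{O(1)}$-time algorithm that uses $O(s)$ random bits and outputs a list of $R=s^{O(1)}$ words of $\mathbb B^r$, with the following property. For every $X\subseteq\mathbb B^r$, the fraction of the list that lies in $X$ is within $1/s$ of $|X|/2^r$, except with probability at most $2^{-C's}$.

**Parameters.** Apply Theorem 10 with $C:=8c+1$, taking $k\ge2$ and $\Delta$ to be powers of two. This maps the formula to a graph $G$ on the vertices $0,\dots,N-1$. We call $G$ *positive* in the colorable case and *negative* in the other. Taking disjoint copies preserves both cases, so we assume throughout that $N$ is large compared with all constants.

Let $\nu:=\lceil\log N\rceil$, and let $t$ be the least positive integer with $t^4\ge10\nu$. We set
$$s:=t^4,\quad b:=t^3,\quad L:=\lceil cs\rceil+5b,\quad S:=2^{L-4b},\quad n:=2^{s+\lfloor b/(2c)\rfloor}.$$
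Take $\mathsf{Ext}$ and $d$ from Theorem 11, and let $D:=t^2d$. Let $K$ be the largest power of two with $k^K\le2^{s/2}$. Then $s=\Theta(\log N)$, $n=N^{\Theta(1)}$, and
$$D=o(b),\qquad K\le s/2,\qquad k^K>2^{s/4},\qquad \Lambda n^c\le S\le2^{2cs-1}.\tag{1}$$

**Definition 14 (puzzles and headers).** A *name* is a word of $\mathbb B^\nu$. It denotes the vertex given by its value modulo $N$. A random *puzzle* is drawn as follows.

1. Draw $i\in\{1,\dots,K\}$, then $j\in\{1,\dots,\Delta\}$, then $K$ names, all uniformly and independently. Let $v_1,\dots,v_K$ be the vertices that the names denote.
2. Let $v'$ be the $j$-th neighbor of $v_i$. If there is none, let $v':=v_i$.
3. Output the $K$ names, followed by the *query* $(i,\min(v_i,v'),\max(v_i,v'))$ written with $\log K+2\nu$ bits.

The *hidden bit* of the puzzle is 1 if $v_i>v'$, and 0 otherwise.

A random *header* consists of $D$ groups of $s^2$ puzzles, all independent. Its *key* $\kappa\in\mathbb B^D$ lists, for each group, the parity of the hidden bits of that group.

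A puzzle has length at most $s^2$, so headers have a fixed length $H\le s^5$.

**Definition 15 (codewords and frames).** Split a key $\kappa$ into seeds $y_{i,j}\in\mathbb B^d$ for $1\le i,j\le t$, and define linear maps $E_i:\mathbb B^L\to\mathbb B^s$ by
$$E_i(u):=\mathsf{Ext}(u,y_{i,1})\cdots\mathsf{Ext}(u,y_{i,t}).$$
A *$\kappa$-codeword* is a word $u_0u_1\cdots u_t$ with $u_0\in\mathbb B^L$ and
$$u_i=E_i(u_{i-1})\,r_i,\qquad r_i\in\mathbb B^{L-s}\qquad(1\le i\le t).$$
In a random $\kappa$-codeword, $u_0,r_1,\dots,r_t$ are uniform and independent.

A random *frame* is a random header, with key $\kappa$, followed by a *body* of $s^5$ random $\kappa$-codewords that are independent given $\kappa$.

The body has length $B:=s^5(t+1)L$, and the frame has length $\ell:=H+B$. We have $H\le B/s$ and $\ell\le s^7$. Drawing a frame takes at most $s^7$ random bits. We write $\mathsf{Fr}(\omega)$ for the frame obtained from $\omega\in\mathbb B^{s^7}$, using the bits in the order described above.

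**Definition 16 (the set $Z$).** Take $\Gamma$ from Theorem 12, with a constant that is large enough in terms of $c$, and truncate its output to $s^7$ bits. Take the sampler of Theorem 13 on the seeds of $\Gamma$, with failure probability $2^{-5cs}$. Each possible output $(\xi_1,\dots,\xi_R)$ of the sampler gives a list of frames
$$\bigl(\mathsf{Fr}(\Gamma(\xi_1)),\dots,\mathsf{Fr}(\Gamma(\xi_R))\bigr),$$
which we call a *palette*.

Let $M$ be the least multiple of $\Lambda$ with $s^{\theta M/4}>2^{4cs}$, and let $m:=M\ell$. The set $Z$ consists of all concatenations of $M$ frames taken from a common palette, with repetitions allowed.

There are $2^{O(s)}$ palettes. Since $M=O(s/\log s)$, each contributes at most $R^M=2^{O(s)}$ words. Hence $Z$ is computable in time $N^{O(1)}$, and $m=(\log n)^{O(1)}$ is a multiple of $\Lambda$. It remains to prove Items 1 and 2.

### A.1 If the graph is positive, then a small DFA accepts few words

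**Lemma 17.** If $G$ is positive, then Item 1 of Proposition 8 holds.

*Proof.* Fix a proper $k$-coloring of $G$. Our DFA keeps its position modulo $\ell$ and clears the rest of its memory after every $\ell$ letters. It has one rejecting sink, and all its other states are final.

*The header.* In the first $H$ positions, the DFA rejects nothing. It treats each segment of the appropriate length as a puzzle. It stores the colors of the $K$ named vertices and then reads the query $(i,v,v')$, interpreting $v$ and $v'$ modulo $N$. It decodes 1 if $v\ne v'$ and the $i$-th stored color is that of $v'$, and 0 otherwise. It adds the decoded bit, modulo 2, to the appropriate bit of the key.

On an actual puzzle, the decoded bit is the hidden bit, because adjacent vertices have different colors. This phase uses $D$ bits for the key, at most $s/2$ bits for the colors, and at most $\log K+2\nu\le s/2$ bits for the current name or query.

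*The body.* The DFA keeps the decoded key, which determines $E_1,\dots,E_t$, and one $s$-bit register. It checks each codeword as follows.

- The register starts at zero. While reading $u_0$, the DFA adds the corresponding column of $E_1$ for every letter 1. The register then holds $E_1(u_0)$.
- When $u_i$ begins, for $i\ge1$, the register holds $x=E_i(u_{i-1})$. The DFA compares the next $s$ letters with $x$ and moves to the sink on a mismatch.
- If $i<t$, it then replaces $x$ by $E_{i+1}(x0^{L-s})$. While reading $r_i$, it adds the corresponding column of $E_{i+1}$ for every letter 1. By linearity, the register ends up holding $E_{i+1}(u_i)$. If $i=t$, it skips $r_t$.

The DFA has at most $\ell\,2^{D+s}+1$ states. This is at most $n/\Lambda$, since $D+\log\ell=o(b)$. It accepts every prefix of every sequence of frames, and hence all of $\mathsf{Pref}(Z^*)$.

In each period of $\ell$ positions, there are $s^6t$ positions at which only one letter avoids the sink. With $\alpha:=1-s^6t/\ell$, the DFA therefore accepts at most $2^{\alpha j+\ell}\le2^{\alpha j+m}$ words of length $j$. Finally,
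$$\frac{s^6t}{\ell}\ge\frac{t}{t+1}\cdot\frac sL\cdot\frac1{1+1/s}=\frac1c-O(1/t),$$
and $t=\Theta(\log^{1/4}n)$. ∎

### A.2 If the graph is negative, then every small DFA accepts many words

In this subsection, $G$ is negative, and we fix a DFA on $\mathbb B$ with state set $Q$, transition function $\delta$, and $|Q|\le S$. By (1), this covers all DFAs of Item 2. We proceed in four steps.

**Step 1: the header hides the key.**

**Lemma 18.** Let $q\in Q$, and let $h$ be a random header with key $\kappa$. Then
$$(\delta^*(q,h),\kappa)\approx_{1/(2s)}(\delta^*(q,h),\mathsf U_D).$$

*Proof.* Consider one random puzzle $\pi$ with hidden bit $\beta$, read from an arbitrary state $p$. Fix any rule that guesses $\beta$ from $\delta^*(p,\pi)$. We claim that it errs with probability at least $1/(2K\Delta)$.

The guess is determined by the query and by the state reached after the names. For $p'\in Q$ and $1\le i\le K$, let $I_{p',i}$ be the set of vertices $v$ with the following property: for every $j$, the guess made from $p'$ on the query arising from $i$, $j$ and $v_i=v$ is correct. The two endpoints of an edge give rise to the same query with opposite hidden bits. Hence $I_{p',i}$ is an independent set.

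A uniform name denotes any given vertex with probability at most $2/N$, so $\Pr[v_i\in I_{p',i}]\le2k^{-C}\le k^{-8c}$. By independence of the names and (1),
$$\Pr\bigl[\exists p'\in Q\ \forall i:\ v_i\in I_{p',i}\bigr]\le S\,k^{-8cK}\le S\,2^{-2cs}\le\tfrac12 .$$
Outside this event, at least one of the $K\Delta$ choices of $(i,j)$ leads to a wrong guess. Since $(i,j)$ is uniform and independent of the names, the claim follows.

Define a $Q\times Q$ matrix by
$$A(p,p'):=\Pr[\delta^*(p,\pi)=p',\,\beta=0]-\Pr[\delta^*(p,\pi)=p',\,\beta=1].$$
The best guessing rule errs with probability $\frac12\bigl(1-\sum_{p'}|A(p,p')|\bigr)$. By the claim, every row of $A$ has absolute sum at most $1-1/(K\Delta)\le1-2/(s\Delta)$.

The puzzles of a group are independent, so the analogous matrix for a group and its parity is $A^{s^2}$. Its rows have absolute sum at most $\exp(-2s/\Delta)$. Thus, from any state, the pair (state after the group, parity) is within $\exp(-2s/\Delta)$ of the pair (state after the group, $\mathsf U_1$). Replacing the $D$ parities by fresh bits one at a time costs at most $D\exp(-2s/\Delta)\le1/(2s)$. ∎

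**Step 2: without the key, codewords look uniform.** Let $\gamma:=2s^{-8}$, so that $\gamma\ge L^{-8}+2^{-b}$.

**Lemma 19.** Let $U\approx_\eta\mathsf U_L$, let $V$ take at most $2^{L-3b}$ values, and let $Y\in\mathbb B^d$ be uniform and independent of $(U,V)$. Then
$$(V,Y,\mathsf{Ext}(U,Y))\approx_{\eta+\gamma}(V,Y,\mathsf U_b).$$

*Proof.* Assume first that $U$ is uniform. The values of $V$ of probability less than $2^{2b-L}$ have total probability at most $2^{-b}$. Given any other value of $V$, each value of $U$ has probability at most $2^{-2b}$, and Theorem 11 applies. The distance is thus at most $\gamma$.

In general, couple $U$ with a uniform $U'$ such that $\Pr[U\ne U']\le\eta$ and $(U,U',V)$ is independent of $Y$. Then apply the first case to $U'$. ∎

The next lemma keeps the key on both sides, which is what allows the key to be reused.

**Lemma 20.** Let $q\in Q$, let $\kappa$ be uniform, and let $w$ be a random $\kappa$-codeword. Then
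$$(\delta^*(q,w),\kappa)\approx_{s\gamma}(\delta^*(q,\mathsf U_{|w|}),\kappa).$$

*Proof.* Write $w=u_0\cdots u_t$. We first show that
$$u_i\approx_{it\gamma}\mathsf U_L\qquad(0\le i\le t).\tag{2}$$
Let $U$ be uniform in $\mathbb B^L$ and independent of $\kappa$. For $j=1,\dots,t$, apply Lemma 19 with $Y=y_{i,j}$ and with $V$ the first $j-1$ blocks of $E_i(U)$. These blocks have at most $s\le L-3b$ bits. Summing the errors gives $E_i(U)\approx_{t\gamma}\mathsf U_s$. The seeds of $E_i$ and the word $r_i$ are independent of $u_{i-1}$, so (2) follows by induction on $i$.

Now cut $w$ into *pieces*: the free words $u_0,r_1,\dots,r_t$ and the $t^2$ blocks $\mathsf{Ext}(u_{i-1},y_{i,j})$. Let $x$ be a piece, and let $p$ be the state reached from $q$ just before $x$.

If $x$ is free, it is uniform and independent of $(p,\kappa)$.

If $x=\mathsf{Ext}(u_{i-1},y_{i,j})$, let $V$ consist of $p$ and all seeds other than $y_{i,j}$. It takes at most $S\,2^D\le2^{L-3b}$ values. No earlier piece uses $y_{i,j}$, so this seed is independent of $(u_{i-1},V)$. By Lemma 19 and (2),
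$$(p,\kappa,x)\approx_{t^2\gamma}(p,\kappa,\mathsf U_b).$$

Compare the pair (current state, $\kappa$) in the run on $w$ with the same pair in the run on uniform bits. Their distance is initially 0. By the two cases above and the triangle inequality, it does not grow at a free piece, and it grows by at most $t^2\gamma$ at a block. The final distance is at most $t^4\gamma=s\gamma$. ∎

**Lemma 21.** Let $q\in Q$, and let $f$ be a random frame with header $h$. Then
$$\delta^*(q,f)\approx_{1/s}\delta^*(q,h\,\mathsf U_B).$$

*Proof.* Let $\kappa$ be the key of $h$. Let $p_i$ be the state after $h$ and the first $i$ codewords, and let $p_i'$ be the state after $h$ and $i$ uniform words of the same length. Let $\kappa'$ be a uniform key independent of everything else. We show by induction that
$$(p_i,\kappa)\approx_{1/(2s)+is\gamma}(p_i',\kappa').$$
The case $i=0$ is Lemma 18.

For the induction step, apply to both sides the randomized map that reads a random codeword for the given key. The left side becomes $(p_{i+1},\kappa)$. On the right side, $\kappa'$ is uniform and independent of $p_i'$. By Lemma 20, applied to each value of $p_i'$, the result is within $s\gamma$ of $(p_{i+1}',\kappa')$.

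For $i=s^5$, the distance is at most $1/(2s)+2/s^2\le1/s$. ∎

**Step 3: most frames force many accepted words.** Let $g_j(q)$ be the number of words of length $j\ell$ accepted from $q$. Then
$$g_{j+1}(q)=\sum_{w\in\mathbb B^\ell}g_j(\delta^*(q,w)).\tag{3}$$
We call $w\in\mathbb B^\ell$ *$(q,j)$-good* if
$$g_{j+1}(q)\ge\frac{2^B}{s}\,g_j(\delta^*(q,w)),$$
and *$(q,j)$-bad* otherwise.

**Lemma 22.** There is a palette in which, for every $q\in Q$ and every $0\le j<2nM$, at most a fraction $4/s$ of the entries is $(q,j)$-bad.

*Proof.* Fix $q$ and $j$, and let $h$ be a random header. The word $h\,\mathsf U_B$ takes each value with probability at most $2^{-B}$. By (3), the expectation of $g_j(\delta^*(q,h\,\mathsf U_B))$ is at most $2^{-B}g_{j+1}(q)$. By Markov's inequality, $h\,\mathsf U_B$ is bad with probability at most $1/s$. (If $g_{j+1}(q)=0$, no word is bad.) Whether $w$ is bad depends only on $\delta^*(q,w)$. By Lemma 21, a random frame is therefore bad with probability at most $2/s$.

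Whether $\mathsf{Fr}(\omega)$ is bad can be decided by a read-once branching program on $\omega$. The program generates the frame from left to right and runs the DFA on it from $q$. It stores the state of the DFA and the key. Within a puzzle, it also stores the two indices, the current name and the selected vertex. Within a codeword, it also stores the part of the current $u_i$ generated so far. This takes $O(cs)$ bits, so Theorem 12 applies. Hence $\mathsf{Fr}(\Gamma(\xi))$ is bad for at most a fraction $3/s$ of the seeds $\xi$.

By Theorem 13, a random palette has more than a fraction $4/s$ of bad entries with probability at most $2^{-5cs}$. There are at most $S\cdot2nM\le2^{4cs}$ pairs $(q,j)$, so some palette works for all of them. ∎

**Step 4: one word of $Z$ works from all states.**

**Lemma 23.** If $G$ is negative, then Item 2 of Proposition 8 holds.

*Proof.* Fix $1\le J\le2n$. Draw $f_1,\dots,f_M$ uniformly and independently from the palette of Lemma 22, and let $z:=f_1\cdots f_M\in Z$. For $p\in Q$ and $0\le i<J$, say that an index $a\in\{1,\dots,M\}$ *fails for $(p,i)$* if $f_a$ is
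$$\bigl(\delta^*(p,f_1\cdots f_{a-1}),\ iM+M-a\bigr)\text{-bad}.$$
Given $f_1,\dots,f_{a-1}$, this happens with probability at most $4/s$. By a union bound over sets of indices, at least $\theta M/2$ indices fail for $(p,i)$ with probability at most
$$2^M(4/s)^{\theta M/2}\le s^{-\theta M/4}<2^{-4cs}.$$
There are at most $SJ\le2^{4cs}$ pairs $(p,i)$. We can therefore fix $z\in Z$ such that, for every pair, fewer than $\theta M/2$ indices fail.

Assume that $z^J$ is accepted from $q$. Let $q_\tau$ be the state reached from $q$ after the first $\tau$ frames of $z^J$, and let
$$X_\tau:=g_{JM-\tau}(q_\tau)\qquad(0\le\tau\le JM).$$
Then $X_{JM}=1$, and $X_0$ is the number of words of length $Jm$ accepted from $q$. By (3), we always have $X_{\tau-1}\ge X_\tau$. If the $\tau$-th frame is $(q_{\tau-1},JM-\tau)$-good, then $X_{\tau-1}\ge(2^B/s)X_\tau$.

Consider the copy of $z$ that is followed by $i$ further copies, and let $p$ be the state in which it starts. Its $a$-th frame is followed by $iM+M-a$ frames. That frame is therefore good in the above sense unless $a$ fails for $(p,i)$. So at least $(1-\theta/2)JM$ frames of $z^J$ are good, and
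$$X_0\ge(2^B/s)^{(1-\theta/2)JM}\ge2^{(1-\theta)JM\ell}=2^{(1-\theta)Jm}.$$
The second inequality holds for large $N$, because $(B-\log s)/\ell$ tends to 1. ∎

Lemmas 17 and 23 together prove Proposition 8.
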